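# A Short Proof That Single-Variable Cover Extension Is Polynomial for Uncorrelated Conic Quadratic Knapsacks with Generalized Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk, Muller, and Pisinger (2013) state that it is $\mathcal{NP}$-hard to decide whether one variable can be added to a cover inequality for an uncorrelated conic quadratic knapsack with nonnegative coefficients and disjoint generalized upper bound (GUB) constraints. We do not reprove this statement, because it is false unless $\mathcal P=\mathcal{NP}$. Instead, we give a short, self-contained proof that the problem is solvable in strongly polynomial time. The proof specializes known ideas from parametric matroid optimization and needs only sorting and the arithmetic–geometric mean inequality. We locate the error in the published reduction with a four-variable counterexample. We also prove that extension is co-$\mathcal{NP}$-hard in a different model, in which the covariance matrix has rank one and may have negative entries.

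*Key words:* integer programming; conic quadratic knapsack; cover inequalities; computational complexity

## 1. Introduction

This paper concerns the complexity of strengthening a cover inequality for a probabilistic knapsack constraint. When the item weights are independent and normally distributed, and the required reliability exceeds one half, such a constraint bounds the mean load plus a positive multiple of its standard deviation.

Let a finite set $N$ be partitioned into *GUB-sets* $Q_k$, $k\in K$, and write $u(S)=\sum_{i\in S}u_i$ for a vector $u$ and a set $S\subseteq N$. The set of interest is

$$
X=\Big\{x\in\{0,1\}^N:\ \sum_{i\in N}a_ix_i+\omega\sqrt{\sum_{i\in N}d_ix_i^2}\le b,\quad x(Q_k)\le 1\ \ \forall k\in K\Big\},
$$

where $a,d\ge0$ and $\omega>0$. In all complexity statements the data are rational and encoded in binary.

Cover inequalities for this set were studied by Atamtürk and Narayanan (2009) without GUB constraints, and by Atamtürk et al. (2013) with them. The main theorem of the latter paper, its Proposition 3, asserts that the minimization problem used to test a single extension is $\mathcal{NP}$-hard. More recently, Qian et al. (2026) describe the convex hull of the related set in which $b$ is a variable.

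The hardness assertion conflicts with the literature on mean-risk minimization. Ishii et al. (1981) minimize a mean plus a multiple of a standard deviation over spanning trees in polynomial time. Hassin and Tamir (1989) treat matroids by parametric linear programming, and Atamtürk and Narayanan (2009) treat a cardinality constraint. Onn (2003) maximizes any convex function of a fixed number of linear forms over the bases of a matroid. The extension problem amounts to minimizing a concave function of two linear forms over the bases of a truncated partition matroid, so its tractability already follows from the matroid results. We are not aware of a published correction that draws this conclusion.

Our contribution is that correction, with an elementary proof that relies on none of the results above. Running a greedy algorithm once for each ordering of parametric weights is the approach of the matroid literature, and our running time equals Onn's bound for two linear forms. The linearization of the square root is also standard; see Atamtürk et al. (2018, §2). Combining the two directly removes the need for the base polytopes, normal fans, and zonotopes of Onn's more general proof.

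In §2 we state the extension problem. In §3 we solve it and deduce that the published theorem is equivalent to $\mathcal P=\mathcal{NP}$. In §4 we identify the faulty step and prove two hardness statements that do hold. Closing remarks are in §5.

## 2. Cover Inequalities

A set $S\subseteq N$ is a *cover* if $a(S)+\omega\sqrt{d(S)}>b$. Cover inequalities and their extensions have the form

$$x(C)\le n-1, \tag{1}$$

with $C\subseteq N$ and an integer $n\ge1$. Suppose that (1) is valid for $X$, and let $i^*\in Q_{k^*}\setminus C$. We say that (1) *can be extended with* $i^*$ if

$$x(C)+x_{i^*}\le n-1 \tag{2}$$

is also valid.

For $I\subseteq N$ and an integer $m\ge0$, let $\mathcal W(I,m)$ consist of the subsets of $I$ that have at least $m$ elements and no two elements in the same GUB-set. Given $a_0,d_0\ge0$, put

$$g(S)=a_0+a(S)+\omega\sqrt{d_0+d(S)},$$

and consider

$$\text{OPT:}\qquad \nu=\min\{g(S):S\in\mathcal W(I,m)\},$$

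with $\nu=+\infty$ if no set is feasible. The problem claimed to be $\mathcal{NP}$-hard, numbered (5)–(8) in Atamtürk et al. (2013), is OPT with

$$I=C\setminus Q_{k^*},\qquad m=n-1,\qquad a_0=a_{i^*},\qquad d_0=d_{i^*}. \tag{3}$$

That paper shows that $\nu>b$ suffices for extension. We need the converse as well, and prove both directions.

**Proposition 1.** *Let (1) be valid for $X$, and let the data of OPT be given by (3). Then (2) is valid for $X$ if and only if $\nu>b$.*

*Proof.* Suppose that $x\in X$ violates (2). Since $x$ satisfies (1), we have $x_{i^*}=1$. The set $S=\{i\in C:x_i=1\}$ therefore avoids $Q_{k^*}$ and belongs to $\mathcal W(I,m)$. As $a,d\ge0$, the knapsack constraint gives $g(S)\le b$.

Conversely, if $S\in\mathcal W(I,m)$ and $g(S)\le b$, then the incidence vector of $S\cup\{i^*\}$ lies in $X$ and violates (2). □

**Example.** We borrow the instance of Atamtürk et al. (2013) with $a=(3,4,2,3,1)$, $d=(2,1,2,1,10)$, $\omega=1$, $b=7$, and GUB-sets $\{1,2\}$ and $\{3,4,5\}$. The inequality $x_1+x_2+x_4\le1$ is valid because $\{1,4\}$ and $\{2,4\}$ are covers. Testing $i^*=5$ leads to OPT with $I=\{1,2\}$, $m=1$, $a_0=1$, and $d_0=10$.

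## 3. An Algorithm for Extending Cover Inequalities

If $I$ meets fewer than $m$ GUB-sets, then $\nu=+\infty$, so assume that it meets at least $m$. Let $p=|I|$, and associate with each $i\in I$ the line $w_i(\lambda)=a_i+\lambda d_i$. Collect zero and the positive crossing points of these lines in

$$
\Lambda=\{0\}\cup\Big(\Big\{\frac{a_j-a_i}{d_i-d_j}: i,j\in I,\ d_i\ne d_j\Big\}\cap(0,\infty)\Big).
$$

Thus $|\Lambda|\le1+\binom p2$.

**Algorithm 1** (Exact solution of OPT)

1. For each $\lambda\in\Lambda$:
   - Sort $I$ by nondecreasing $w_i(\lambda)$, breaking ties in favor of smaller $d_i$, and then arbitrarily.
   - Retain only the first element of each GUB-set in this list.
   - Let $S_\lambda$ consist of the first $m$ retained elements.
2. Return a set $\hat S$ that minimizes $g$ among the sets $S_\lambda$.

**Proposition 2.** *For rational $a,d,a_0,d_0\ge0$, $\omega>0$, and $b$, and disjoint GUB-sets, Algorithm 1 solves OPT. Finding $\hat S$ and deciding whether $\nu>b$ take $O(p^3\log p)$ arithmetic operations and comparisons, all on rational numbers of polynomial size.*

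*Proof.* Every $S_\lambda$ is feasible. Fix any $T\in\mathcal W(I,m)$ and any $\mu>0$, and let $\lambda$ be the largest element of $\Lambda$ with $\lambda\le\mu$.

The list sorted at $\lambda$ is also sorted by the weights $w_i(\mu)$. Otherwise, some $i$ precedes some $j$ although $w_i(\mu)>w_j(\mu)$. Since $w_i(\lambda)\le w_j(\lambda)$, this forces $d_i>d_j$, and the tie rule then gives $w_i(\lambda)<w_j(\lambda)$. The two lines therefore cross in $(\lambda,\mu)$, contrary to the choice of $\lambda$.

Hence, under the weights $w_i(\mu)$, each retained element is a lightest element of its set $I\cap Q_k$, and $S_\lambda$ consists of $m$ lightest retained elements. The set $T$ takes elements from at least $m$ different GUB-sets, and all weights are nonnegative. It follows that

$$a(S_\lambda)+\mu d(S_\lambda)\le a(T)+\mu d(T). \tag{4}$$

The arithmetic–geometric mean inequality gives

$$\omega\sqrt u=\inf_{\mu>0}\Big(\mu u+\frac{\omega^2}{4\mu}\Big)\qquad(u\ge0), \tag{5}$$

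where the infimum is attained at $\mu=\omega/(2\sqrt u)$ if $u>0$ and is approached as $\mu\to\infty$ if $u=0$. By (5) and (4),

$$
\begin{aligned}
g(\hat S)\le g(S_\lambda)&\le a_0+a(S_\lambda)+\mu\big(d_0+d(S_\lambda)\big)+\frac{\omega^2}{4\mu}\\
&\le a_0+a(T)+\mu\big(d_0+d(T)\big)+\frac{\omega^2}{4\mu}.
\end{aligned}
$$

This holds for every $\mu>0$. Taking the infimum of the last expression yields $g(\hat S)\le g(T)$, so $\hat S$ is optimal.

The work consists of $O(p^2)$ sorts and $O(p^2)$ comparisons of values of $g$ with each other or with $b$. These comparisons need no square roots. Each involves two numbers $\alpha+\sqrt u$ and $\beta+\sqrt v$ with rational $\alpha,\beta,u,v$, labeled so that $\delta=\alpha-\beta\ge0$. Their difference has the sign of

$$(\delta+\sqrt u)^2-v=2\delta\sqrt u-r,\qquad\text{where } r=v-u-\delta^2.$$

This sign is positive if $r<0$, and is the sign of $4\delta^2u-r^2$ otherwise. Every number computed arises from the data and their subset sums by a bounded number of arithmetic operations, and so has polynomial size. □

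**Example (Continued).** The lines $3+2\lambda$ and $4+\lambda$ cross at $1$, so $\Lambda=\{0,1\}$. The algorithm finds $S_0=\{1\}$ and $S_1=\{2\}$, with values $4+\sqrt{12}$ and $5+\sqrt{11}$. Both exceed $7$, so $x_1+x_2+x_4+x_5\le1$ is valid.

**Corollary 1.** *OPT with data (3) is $\mathcal{NP}$-hard under polynomial-time Turing reductions if and only if $\mathcal P=\mathcal{NP}$. The same holds for deciding whether an inequality (1) that is valid for $X$ can be extended with a given variable.*

*Proof.* By Propositions 1 and 2, both problems are solvable in polynomial time, so the hardness of either implies $\mathcal P=\mathcal{NP}$. Conversely, if $\mathcal P=\mathcal{NP}$, a reduction can solve any problem in $\mathcal{NP}$ without consulting its oracle. □

A many-one reduction is a special Turing reduction, so hardness in that sense would also imply $\mathcal P=\mathcal{NP}$.

## 4. Hardness of Related Problems

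We use the two-partition problem, which is $\mathcal{NP}$-complete (Karp 1972): given positive integers $c_1,\dots,c_q$, decide whether some of them sum to $H=\frac12\sum_{i=1}^q c_i$.

### 4.1. The Published Reduction

Atamtürk et al. (2013) take $a_0=d_0=0$ and $D=\omega\sqrt{d(I)}$, and introduce an auxiliary problem with a target value $E$. After its slack variable is eliminated, that problem reads

$$P':\qquad\text{is there a set } S\in\mathcal W(I,m)\text{ with } E-D\le g(S)\le E\,?$$

Their argument passes from two-partition to $P'$, and then from $P'$ to OPT. The conclusion of the first step is correct, and it does not depend on the conic term.

**Proposition 3.** *Problem $P'$ is $\mathcal{NP}$-hard, even when $d=0$.*

*Proof.* Take $I=\{1,\dots,q\}$, singleton GUB-sets, $m=0$, $a=c$, $d=0$, and $E=H$. Then $D=0$, and $P'$ asks whether $c(S)=H$ for some $S\subseteq I$. □

The error lies in the second step. With $l=\min\{a(S):S\in\mathcal W(I,m)\}$, the published procedure answers "yes" to $P'$ whenever $E>l+D$. This condition guarantees a feasible set with $g(S)\le E$, but not one that also satisfies $g(S)\ge E-D$.

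**Example.** For the no-instance $c=(1,3)$, the published construction has GUB-sets $\{1,3\}$ and $\{2,4\}$, and

$$a=(4,12,0,0),\quad d=(0,0,1,3),\quad \omega=1,\quad m=2,\quad D=2,\quad E=8+\sqrt2.$$

Here $l=0$, so the procedure answers "yes." The feasible sets are $\{3,4\}$, $\{1,4\}$, $\{2,3\}$, and $\{1,2\}$, with values $2$, $4+\sqrt3$, $13$, and $16$. None of these lies in $[6+\sqrt2,\,8+\sqrt2]$, so the correct answer is "no."

In fact, every instance produced by that construction has $l=0$ and $E=2DH+\sqrt H>D$. The procedure therefore accepts all instances of two-partition.

### 4.2. Correlated Weights

Extension does become hard if the item weights may be correlated. For $v\in\mathbb Z^N$, replace the diagonal covariance matrix by $vv^{\mathsf T}$ and take $\omega=1$. This gives

$$X_v=\big\{x\in\{0,1\}^N:\ a^{\mathsf T}x+|v^{\mathsf T}x|\le b,\quad x(Q_k)\le1\ \ \forall k\in K\big\}.$$

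Using a rank-one matrix to make mean-risk minimization hard is a known device; see Bertsimas and Sim (2004), and Buchheim and Kurtz (2018) for a survey of the area. We combine it with the two-element GUB-sets of Atamtürk et al. (2013).

**Proposition 4.** *Let $v$ be allowed to have entries of both signs. Given an inequality (1) that is valid for $X_v$ and an index $i^*\notin C$, it is co-$\mathcal{NP}$-hard to decide whether (2) is valid for $X_v$. This holds even if $a\in\{1,2\}^N$ and every GUB-set has two elements.*

*Proof.* Given $c_1,\dots,c_q$, let $n=b=q+1$. Form the $n$ GUB-sets $\{i,q+i\}$, $i=1,\dots,q$, and $\{z,i^*\}$, and put $C=N\setminus\{i^*\}$. Set $a_z=2$ and $a_i=1$ for all $i\ne z$. Set $v_z=v_{i^*}=0$, and $v_i=c_i$ and $v_{q+i}=-c_i$ for $i=1,\dots,q$.

Consider binary points that satisfy the GUB constraints. Such a point violates (1) only if it selects $z$ and one element of each pair $\{i,q+i\}$. In that case $a^{\mathsf T}x=b+1$, so (1) is valid for $X_v$.

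The other points that violate (2) are exactly those that select $i^*$ and one element of each pair $\{i,q+i\}$. They have $a^{\mathsf T}x=b$, so they belong to $X_v$ precisely when $v^{\mathsf T}x=0$. Over these points, $v^{\mathsf T}x$ ranges over all sums $\pm c_1\pm\dots\pm c_q$. Hence (2) is valid if and only if the two-partition instance has no solution. □

## 5. Conclusion

For an uncorrelated conic quadratic knapsack with nonnegative coefficients and disjoint GUB-sets, a single-variable extension can be tested exactly with $O(|N|^2)$ sorts. Proposition 3 of Atamtürk et al. (2013) therefore has no correct proof unless $\mathcal P=\mathcal{NP}$. Hardness does hold for their auxiliary problem $P'$ and for extension under a signed rank-one covariance matrix, but neither result is the original statement.

The correction does not affect the validity of the cuts in that paper, its reported experiments, or the hardness of separation. We have not addressed sequential lifting with general coefficients. It also remains to be tested whether exact extension by Algorithm 1 pays off against the fast lower bounds of that paper in a branch-and-cut code.
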